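# RANK-WEIGHTED BATCH UCB: SHARP REGRET UNDER INEXACT JOINT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint batch Bayesian optimization (BO) selects $q$ points per round by approximately maximizing one acquisition function. The known regret bound for chained batch-UCB is additive in the total solver error $E_T$, but requires either a confidence parameter inflated by order $q$ or a long initialization. We remove both requirements by weighting optimistic chained scores harmonically by rank. The regret is then at most $1+\eta$ times the sequential GP-UCB bound plus $O_\eta((qB+E_T)\log q)$, where $B$ bounds the initial prediction error. We determine the overhead up to constants for every $E_T$, with a matching lower bound for all acquisitions satisfying a Lipschitz condition. For unmodified chained batch-UCB, we find the sharp tradeoff between inflation and sensitivity to solver error. An epoch variant attains $\widetilde O(\sqrt{N\gamma_N}+q+E_T)$ regret on RKHS objectives.

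## 1 INTRODUCTION

Batch BO maximizes an expensive function $f$ using $T$ rounds of $q$ parallel evaluations, for $N=qT$ evaluations in total. A Gaussian-process (GP) surrogate scores the candidates together, and an inner solver maximizes this score over the whole batch. The solver generally falls short of the global maximum by some $\epsilon_t\ge0$ in round $t$. Anonymous (2027) studies this procedure for *chained batch-UCB*,

$$\mathcal U_t(\mathbf X)=\sum_{i=1}^q\Big[\mu_t(\mathbf x_i)+\beta_t^{1/2}\sigma_t(\mathbf x_i\mid\mathbf x_{1:i-1})\Big].\tag{1}$$

Theorem 4.1 of that paper bounds the cumulative regret by

$$R_N\le\sqrt{C_1N\beta_T\gamma_N}+E_T,\qquad E_T=\sum_{t=1}^T\epsilon_t,\qquad C_1=\frac8{\log(1+\sigma_n^{-2})}.\tag{2}$$

Its confidence assumption is met by $\beta_t=e^{2C}\theta_t$, where $\theta_t$ is the sequential confidence parameter and $e^{2C}$ is the inflation of Desautels et al. (2014). With unit prior variance and no initial design, $e^{2C}\ge1+(q-1)\sigma_n^{-2}$. Reducing this inflation is left open (Anonymous, 2027, Remark A.6).

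We show that the obstacle is the solver error. A few exploratory rows contribute little to a sum of $q$ scores, so an approximate maximizer can omit them in every round. Inflation prevents this omission by enlarging every exploration bonus throughout the run. Our alternative gives the $i$th largest score an extra weight proportional to $1/i$. Doubling the number of high-scoring rows is then worth about the same amount whether that number is one or $q/2$.

We make four contributions:

- **Regret without inflation.** For rank-weighted batch-UCB, (2) holds with $\theta_T$ in place of $\beta_T$, up to a factor $1+\eta$ and an explicit overhead that does not involve the kernel (Theorem 4.1). The method needs no initialization and no knowledge of the solver errors.

- **A matching lower bound.** The overhead is optimal up to constants, at every error level, among acquisitions satisfying a Lipschitz condition (Theorem 5.1). In particular, its factor $\log q$ is necessary when $E_T$ is of order $qB$.

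- **The tradeoff for chained batch-UCB.** For (1) itself, with inflation $\iota\ge18$, the optimal coefficient of $E_T$ has order $q/(\sqrt\iota+\sigma_n^2\iota)$ whenever this ratio is at least one (Theorem 5.2 and Proposition 5.3). Constant inflation therefore suffices, at the price of multiplying solver errors by $q$. Rank weighting reduces this factor to $\log q$.

- **A near-minimax rate.** For objectives in the reproducing kernel Hilbert space (RKHS), an epoch variant improves the leading term of (2) from $\widetilde O(e^C\gamma_N\sqrt N)$ to $\widetilde O(\sqrt{N\gamma_N})$, still under inexact maximization (Theorem 6.1).

## 2 RELATED WORK

**The cost of parallel evaluation.** GP-BUCB achieves constant inflation after an uncertainty-sampling phase whose length $n$ satisfies $n\gtrsim q\gamma_n$ (Desautels et al., 2014). Chan et al. (2021) obtain an additive cost of order $q$ times an effective dimension for parallel optimistic algorithms. Takeno & Iwazaki (2026) avoid initialization for parallel Thompson sampling, with additive cost $\widetilde O(q^{1+d/(2\nu)})$ for Matérn-$\nu$ kernels in dimension $d$. Elimination methods reach $\widetilde O(\sqrt{N\gamma_N}+q)$ by maximizing the variance point by point over a shrinking active set (Li & Scarlett, 2022; Vakili et al., 2023). These guarantees do not cover a batch specified only by its joint acquisition gap.

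**Joint and inexact maximization.** Lyu et al. (2019) analyze a joint batch acquisition, with a bound that depends multiplicatively on the batch size. Kim et al. (2025) analyze inexact maximization for sequential UCB and Thompson sampling. The closest result to ours is (2), whose solver model we adopt. To our knowledge, no earlier bound in this model has an overhead that is both kernel-independent and nearly linear in $q+E_T$.

**Techniques.** Weighting sorted values is ordered weighted averaging (Yager, 1988), and harmonic weights go back to Thiele (1895). Intersecting confidence intervals over time appears in Gotovos et al. (2013). Comparing a solution with its union with another is standard in submodular maximization (Nemhauser et al., 1978). Theorems 5.2 and 6.1 bound estimation error by a fraction of the suboptimality gap, an idea used for contextual bandits by Agarwal et al. (2014) and Simchi-Levi & Xu (2022). Section 6 also borrows the per-epoch posterior of Li & Scarlett (2022). The new steps are the merging argument across consecutive rounds (Lemmas A.2–A.3) and the lower-bound construction that matches it.

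## 3 PRELIMINARIES

**Problem setup.** The function $f:\Omega\to\mathbb R$ attains its maximum $f^\star$ at $\mathbf x^\star$, and $\Delta(\mathbf x)=f^\star-f(\mathbf x)$. The surrogate has zero prior mean, a fixed kernel with $k(\mathbf x,\mathbf x)\le1$, and noise variance $\sigma_n^2>0$. Observations carry independent $\mathcal N(0,\sigma_n^2)$ noise. Round $t$ evaluates a batch $\hat{\mathbf X}_t\in\Omega^q$, $q\ge2$, whose outcomes arrive before round $t+1$. The regret is $R_N=\sum_{t\le T}\sum_{i\le q}\Delta(\hat{\mathbf x}_{t,i})$.

A batch is an *$\epsilon_t$-approximate maximizer* of an acquisition $\alpha_t$ if $\alpha_t(\hat{\mathbf X}_t)\ge\sup_{\Omega^q}\alpha_t-\epsilon_t$. We write $H_n=\sum_{i\le n}1/i$.

**Conditional variances.** Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation at the start of round $t$. The quantity $\sigma_t(\mathbf x\mid S)$ also conditions on noisy observations at a finite multiset $S$. It is nonincreasing in $S$, and $\sigma_{t+1}(\mathbf x\mid S)=\sigma_t(\mathbf x\mid\hat{\mathbf X}_t\cup S)$. The one-point update formula and Cauchy–Schwarz give

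$$\sigma_t^2(\mathbf x\mid S\cup\{\mathbf y\})\ge\frac{\sigma_t^2(\mathbf x\mid S)}{1+\sigma_n^{-2}\sigma_t^2(\mathbf y\mid S)},\quad\text{with equality if }\mathbf y=\mathbf x.\tag{3}$$

Put $\hat\sigma_{t,i}=\sigma_t(\hat{\mathbf x}_{t,i}\mid\hat{\mathbf x}_{t,1:i-1})$ and $I_t=\frac12\sum_i\log(1+\sigma_n^{-2}\hat\sigma_{t,i}^2)$. Let $\gamma_N$ be the supremum of $\frac12\log\det(\mathbf I+\sigma_n^{-2}\mathbf K)$ over kernel matrices of $N$ points, with repetitions allowed. Every sequence of batches satisfies

$$\sum_{t\le T}I_t\le\gamma_N,\qquad 2\sum_{t,i}\hat\sigma_{t,i}\le\sqrt{C_1N\gamma_N}\tag{4}$$

(Srinivas et al., 2012, Lemmas 5.3–5.4, with Cauchy–Schwarz).

## 4 REGRET OF RANK-WEIGHTED BATCHES

We need only the sequential confidence band, with no condition involving pending points.

**Assumption 1** (Sequential confidence). *There are known nondecreasing $\theta_t>0$, a known $B>0$, and an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $\mathbf x\in\Omega$ and $t\le T+1$,*

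$$|\mu_t(\mathbf x)-f(\mathbf x)|\le\theta_t^{1/2}\sigma_t(\mathbf x),\qquad|\mu_1(\mathbf x)-f(\mathbf x)|\le B.$$

The first inequality implies the second with $B=\theta_1^{1/2}$. For an RKHS objective without initial data, any $B\ge\|f\|_k$ also works. The band is the one from which the hypothesis of (2) is derived. It is available for GP draws on finite domains and for RKHS objectives (Srinivas et al., 2012; Chowdhury & Gopalan, 2017; see Anonymous, 2027, Appendix A.2.2).

Fix $\eta\in(0,1]$. Define an upper envelope, a truncated width, and a score by

$$\begin{aligned}
\bar f_t(\mathbf x)&=\min\Big\{\mu_1(\mathbf x)+B,\ \min_{s\le t}\big[\mu_s(\mathbf x)+\theta_s^{1/2}\sigma_s(\mathbf x)\big]\Big\},\\
\omega_t(\mathbf x\mid S)&=\min\{B,\ \theta_t^{1/2}\sigma_t(\mathbf x\mid S)\},\\
u_t(\mathbf x\mid S)&=\bar f_t(\mathbf x)+2\eta\,\omega_t(\mathbf x\mid S).
\end{aligned}\tag{5}$$

For a list $\mathbf v$ of at least $q$ numbers, sorted as $v_{(1)}\ge v_{(2)}\ge\cdots$, let

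$$F(\mathbf v)=\sum_{i=1}^qw_iv_{(i)},\qquad w_i=1-p+\frac{pq}{iH_q},\qquad p=\frac\eta{1+\eta}.\tag{6}$$

*Rank-weighted batch-UCB* is the acquisition

$$\mathcal W_t(\mathbf X)=F\Big(\big(u_t(\mathbf x_i\mid\mathbf x_{1:i-1})\big)_{i\le q}\Big).\tag{7}$$

The weights sum to $q$, so solver errors for (7) and (1) are measured on the same scale. To state the bound, define

$$\Phi_q(z)=(1+z)\Big(1+\frac{\log q}{1+|\log z|}\Big)\quad(z>0),\qquad\Phi_q(0)=1.$$

**Theorem 4.1** (Regret of rank-weighted batch-UCB). *Let Assumption 1 hold, and let each $\hat{\mathbf X}_t$ be an $\epsilon_t$-approximate maximizer of $\mathcal W_t$. Put $\bar B=B(1+\log(\theta_T/\theta_1))$. Then, on $\mathcal E$,*

$$R_N\le(1+\eta)\Big(\sqrt{C_1N\theta_T\gamma_N}+E_T\Big)+\min\Big\{2qB\gamma_N,\ \frac{144}{\eta^2}\,q\bar B\,\Phi_q\Big(\frac{E_T}{q\bar B}\Big)\Big\}.$$

If the horizon is known, one can use a constant $\theta_t$, which gives $\bar B=B$. The first entry of the minimum is an elementary bound of the type found in Chan et al. (2021). The second entry is the main result. It is always $O_\eta((q\bar B+E_T)\log q)$. It improves to $O_{\eta,c}(q\bar B+E_T)$ when $E_T/(q\bar B)$ lies outside $[q^{-c},q^c]$ for a fixed $c>0$.

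The proof compares the selected batch with the best $q$ rows of two consecutive batches. If the scores within a batch are widely spread, harmonic weighting makes this merged batch substantially better. Approximate optimality then forces either a large solver error or a drop in the optimal acquisition value, and these drops telescope.

## 5 THE COST OF SOLVER ERROR

Multiplying an acquisition by a large constant shrinks the effect of any fixed error, so a lower bound must fix its scale. We do so on *independent-arm models*. These have a finite domain, no initial data, and kernel $k(\mathbf x,\mathbf x')=\tau(\mathbf x)^2\mathbf 1\{\mathbf x=\mathbf x'\}$ with $0\le\tau\le1$.

Call a deterministic acquisition *$b$-stable* if, on every such model and after every history,

$$|\alpha_t(\psi\mathbf X)-\alpha_t(\mathbf X)|\le qb\max_i|\tau(\psi\mathbf x_i)-\tau(\mathbf x_i)|.$$

Here $\psi$ is any injection from the distinct rows of $\mathbf X$ into $\Omega$ that fixes previously evaluated arms and sends unevaluated arms to unevaluated arms.

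After $n$ pending copies, an unevaluated arm has standard deviation $\tau(1+n\tau^2\sigma_n^{-2})^{-1/2}$, which is 1-Lipschitz in $\tau$. Hence $\mathcal U_t$ is $\beta_T^{1/2}$-stable. Likewise, $\mathcal W_t$ is $3B$-stable when $\theta_t\equiv B^2$.

**Theorem 5.1** (Lower bound for stable acquisitions). *Let $q\ge4$ and $z\ge0$. There are a horizon $T\ge\Phi_q(z)/40$ and an independent-arm model with*

$$\gamma_N\le\frac N{2\sqrt q}\log(1+\sqrt q\,\sigma_n^{-2})$$

*that have the following property. Let $\theta_t\equiv B^2\ge8\log(2N^2/\delta)$. For every $b$-stable acquisition, there are an objective satisfying Assumption 1 and a solver with tolerances $\epsilon_t=zqb/T$ such that*

$$R_N\ge\frac{NB}4\ge\frac{qB}{160}\,\Phi_q(z).$$

For fixed $\sigma_n$ and $q\to\infty$, the term $\sqrt{C_1N\theta_T\gamma_N}$ is $o(NB)$ on these instances, uniformly in $z$. The overhead must therefore account for the regret. For $b=3B$ we have $E_T/(qB)=3z$ and $\Phi_q(3z)\le7\Phi_q(z)$. Thus, for fixed $\eta$, the function $\Phi_q$ in Theorem 4.1 is optimal up to a constant factor.

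We next determine what is possible without changing (1). Let

$$\chi_m=\frac1m\sum_{j=0}^{m-1}(1+j\sigma_n^{-2})^{-1/2}.$$

**Theorem 5.2** (Chained batch-UCB with reduced inflation). *Let Assumption 1 hold, fix an integer $1\le m\le q$, and let $\beta_t\ge9\theta_{t+1}/\chi_m^2$ be nondecreasing. If each $\hat{\mathbf X}_t$ is an $\epsilon_t$-approximate maximizer of $\mathcal U_t$, then, on $\mathcal E$,*

$$R_N\le\sqrt{C_1N\beta_T\gamma_N}+4qB+\frac{2q}mE_T.$$

*In particular, $\beta_t=9\theta_{t+1}$ suffices with $m=1$. If $\beta_t=\iota\theta_{t+1}$ with $\iota\ge18$, the coefficient of $E_T$ can be taken to be $\max\{2,\,48q/(\sqrt\iota+\sigma_n^2\iota)\}$.*

**Proposition 5.3** (Sharpness of the tradeoff). *Fix $q$, $\sigma_n$, and $\iota\ge1$. For any $T$, let $\theta_t\equiv B^2\ge8\log(2N^2/\delta)$ and $\beta_t\equiv\iota B^2$. There are a two-arm model, an objective satisfying Assumption 1, and a solver for $\mathcal U_t$ such that, on $\mathcal E$,*

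$$R_N=NB/4,\qquad E_T\le8B(\sqrt\iota+\sigma_n^2\iota)\,T+O(B).$$

*The implied constant does not depend on $T$.*

In this example $\gamma_N=O(\log N)$, so the first two terms in Theorem 5.2 are $o(R_N)$ as $T\to\infty$. Any bound of that form therefore needs a coefficient of at least $q/[32(\sqrt\iota+\sigma_n^2\iota)]$ on $E_T$. This answers the question about (1): constant inflation is enough for an exact solver, but keeping the error term of (2) without an initial design requires inflation of order $q$.

## 6 A NEAR-MINIMAX VARIANT

For RKHS objectives, the standard adaptive confidence parameter grows like $\gamma_N$. We avoid this growth by updating the envelope only between epochs.

Suppose $\|f\|_k\le B$ and $k(\mathbf x,\mathbf x)\equiv a^2\in(0,1]$. Let $M=\lfloor\log_2T\rfloor+1$. Epoch $\ell\le M$ consists of the rounds $2^{\ell-1}\le t<2^\ell$ with $t\le T$. Let $\mu^\ell,\sigma^\ell$ be the posterior computed from that epoch's data alone. Let $\sigma_t^\ell(\cdot\mid S)$ condition only on $S$ and the locations from earlier rounds of that epoch.

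Use (7) with $p=1/2$ and the scores

$$u_t(\mathbf x\mid S)=\bar f^\ell(\mathbf x)+4\min\{B,\theta^{1/2}\sigma_t^\ell(\mathbf x\mid S)\},\tag{8}$$

where $\bar f^1\equiv B$ and $\bar f^{\ell+1}=\min\{B,\mu^\ell+\theta^{1/2}\sigma^\ell\}$.

To choose $\theta$, put $\sigma_{\min}=a(1+N\sigma_n^{-2})^{-1/2}$. Let $\mathcal C\subseteq\Omega$ be a finite $(\sigma_{\min}/\sqrt N)$-net for the metric $\|k(\mathbf x,\cdot)-k(\mathbf x',\cdot)\|_k$, and set

$$\zeta=\sqrt{2\log\big(2(M|\mathcal C|+N)/\delta\big)},\qquad\theta=9(B+\zeta)^2.$$

**Theorem 6.1** (Near-minimax regret with an inexact solver). *Suppose each batch is an $\epsilon_t$-approximate maximizer of this acquisition. Suppose also that the solver, like the acquisition, does not use outcomes from the current epoch. With probability at least $1-\delta$,*

$$R_N\le14\sqrt{C_1N\theta\gamma_N}+H_q\,(52MqB+12E_T).$$

For a fixed RBF or Matérn kernel on a box in $\mathbb R^d$, we can take $\log|\mathcal C|=O(d\log N)$. For fixed $B$, the regret is then $\widetilde O(\sqrt{N\gamma_N}+q+E_T)$. The leading term is optimal up to logarithms even for sequential algorithms: Ma & Scarlett (2026) prove a minimax lower bound of $\Omega(\sqrt{N\gamma_N/\log N})$ for every nonconstant continuous kernel on a compact subset of $\mathbb R^d$.

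## 7 CONCLUSION AND DISCUSSION

The inflation in chained batch-UCB is what makes its regret insensitive to solver error. Rank weighting provides nearly the same protection with an additive overhead of optimal order.

The results assume fixed GP hyperparameters and take the value gaps $\epsilon_t$ as given. They do not bound the computation needed to reach those gaps. The acquisition (7) is nonsmooth, although a gradient solver may use any smooth approximation of uniform error $\xi$ at a cost of $2\xi$ in each $\epsilon_t$. The lower bounds use diagonal kernels and unfavorable solvers, so particular kernels or solvers may behave better. We have not optimized the constants or evaluated the method empirically.

## A PROOFS

Appendix A.1 develops the deterministic merging argument. Appendices A.2–A.4 prove the results of Sections 4–6 in order.

### A.1 Rank weights and merging inequalities

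Fix $p\in(0,1/2]$ and the weights in (6). For $1\le r\le q$, put

$$A_r=\frac{H_q}{pH_r}\ge2.$$

Let $W(n)=\sum_{i\le\min(n,q)}w_i$, extended linearly between nonnegative integers. This function is concave and nondecreasing, and $W(r)\ge q/A_r$.

The function $F$ is coordinatewise nondecreasing. By rearrangement, it is the largest value obtained by assigning $w_1,\dots,w_q$ to distinct entries of its argument. We write $\oplus$ for concatenation, and define the *spread* of $\mathbf u\in\mathbb R^q$ by $\operatorname{sp}(\mathbf u)=\sum_i(u_{(1)}-u_i)$.

In this subsection, $u_t(\mathbf x\mid S)$, $t\le T$, are any real scores with the following properties.

- **(S1)** $u_t(\mathbf x\mid S)$ is nonincreasing in $S$.
- **(S2)** $u_{t+1}(\mathbf x\mid S)\le u_t(\mathbf x\mid\hat{\mathbf X}_t\cup S)$ for $t<T$.
- **(S3)** There are $\underline u$ and $\rho\ge0$ such that $u_t(\mathbf x^\star\mid S)\ge\underline u$ and $u_t(\mathbf x\mid S)\le\underline u+\rho$ for all $t,\mathbf x,S$.

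Define $\mathcal W_t$ by (7), and let $V_t=\sup_{\Omega^q}\mathcal W_t$. Let $\mathbf u_t=(u_{t,i})_{i\le q}$ be the chained scores of $\hat{\mathbf X}_t$, and assume $F(\mathbf u_t)\ge V_t-\epsilon_t$.

**Lemma A.1** (Selection). *Suppose $n\ge q$, $\mathbf y_1,\dots,\mathbf y_n\in\Omega$, and $v_j\le u_t(\mathbf y_j\mid\mathbf y_{1:j-1})$ for each $j$. Then $V_t\ge F(\mathbf v)$.*

*Proof.* Keep the $q$ points with the largest $v_j$, in their original order. By (S1), deleting the other points does not lower their chained scores. Monotonicity of $F$ gives the claim. □

**Lemma A.2** (Gain from merging). *For $\mathbf u,\mathbf v\in\mathbb R^q$ and every integer $2\le r\le q$,*

$$rF(\mathbf u\oplus\mathbf v)\ge F(\mathbf u)+(r-1)F(\mathbf v)+\frac{\operatorname{sp}(\mathbf u)}{3A_r}.$$

*Proof.* We first show that

$$W(rn)-W(n)\ge\frac{q-n}{3A_r},\qquad n=1,\dots,q.\tag{9}$$

If $rn>q$, the left side is at least $(1-p)(q-n)$, which suffices. If $rn\le q$, it is at least $pq(H_{rn}-H_n)/H_q$. In that case (9) follows from

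$$H_{rn}-H_n=\sum_{j=2}^r\ \sum_{i=(j-1)n+1}^{jn}\frac1i\ge H_r-1\ge\frac{H_r}3.$$

For integers $0\le n,n'\le q$, monotonicity, concavity, and (9) now give

$$\begin{aligned}
rW(n+n')&\ge rW\big(n+\tfrac{r-1}rn'\big)\ge W(rn)+(r-1)W(n')\\
&\ge W(n)+(r-1)W(n')+\frac{(q-n)\mathbf 1\{n\ge1\}}{3A_r}.
\end{aligned}\tag{10}$$

Let $n_{\mathbf u}(\lambda)$ count the entries of $\mathbf u$ exceeding $\lambda$. Take $\lambda_0$ below all entries of $\mathbf u$ and $\mathbf v$. Then

$$F(\mathbf u)=q\lambda_0+\int_{\lambda_0}^\infty W(n_{\mathbf u}(\lambda))\,d\lambda,\qquad\operatorname{sp}(\mathbf u)=\int_{\lambda_0}^\infty(q-n_{\mathbf u}(\lambda))\mathbf 1\{n_{\mathbf u}(\lambda)\ge1\}\,d\lambda.$$

The first identity also holds for $\mathbf v$ and $\mathbf u\oplus\mathbf v$. Since $n_{\mathbf u\oplus\mathbf v}=n_{\mathbf u}+n_{\mathbf v}$, integrating (10) proves the lemma. □

**Lemma A.3** (Summation over rounds). *Let $s_t=\operatorname{sp}(\mathbf u_t)$ and $g_t=\max_iu_t(\hat{\mathbf x}_{t,i}\mid\emptyset)-u_{t,(1)}\ge0$. For every integer $2\le r\le q$,*

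$$\sum_{t=1}^Ts_t\le3A_r\big((r-1)q\rho+E_T\big),\tag{11}$$

$$\sum_{t=2}^Ts_t\le3A_r(q\rho+rE_T),\tag{12}$$

$$q\sum_{t=1}^Tg_t\le rq\rho+A_rE_T.\tag{13}$$

*Inequality (13) also holds for $r=1$.*

*Proof.* By (S3), $q\underline u\le V_t\le q(\underline u+\rho)$. Set $V_{T+1}=q\underline u$.

*Step 1 (proof of (11)).* For $t<T$, append an arbitrary batch to $\hat{\mathbf X}_t$, and let $\mathbf v$ be that batch's chained scores at round $t+1$. By (S2) and Lemma A.1,

$$V_t\ge F(\mathbf u_t\oplus\mathbf v).\tag{14}$$

For $t=T$, appending $q$ copies of $\mathbf x^\star$ gives (14) with $\mathbf v=(\underline u,\dots,\underline u)$. Apply Lemma A.2 and take the supremum over the appended batch to obtain

$$rV_t\ge V_t-\epsilon_t+(r-1)V_{t+1}+\frac{s_t}{3A_r}.$$

Thus $s_t/(3A_r)\le(r-1)(V_t-V_{t+1})+\epsilon_t$, which sums to (11).

*Step 2 (proof of (12)).* For $t<T$, take $\mathbf v=\mathbf u_{t+1}$ in (14). Apply Lemma A.2 with the two lists exchanged:

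$$rV_t\ge V_{t+1}-\epsilon_{t+1}+(r-1)(V_t-\epsilon_t)+\frac{s_{t+1}}{3A_r}.$$

Thus $s_{t+1}/(3A_r)\le V_t-V_{t+1}+\epsilon_{t+1}+(r-1)\epsilon_t$, which sums to (12).

*Step 3 (proof of (13)).* For $t\le T$, let $\mathbf y_t$ be a row of $\hat{\mathbf X}_t$ maximizing $u_t(\cdot\mid\emptyset)$, and let $c_t$ be this maximum. For $t>T$, set $\mathbf y_t=\mathbf x^\star$ and $c_t=\underline u$.

Append $\mathbf y_{t+1},\dots,\mathbf y_{t+r}$ to $\hat{\mathbf X}_t$. The round-$t$ chained score of $\mathbf y_{t+j}$ is at least $c_{t+j}$. For $t+j>T$ this is (S3). Otherwise, repeated use of (S2), followed by (S1), gives

$$c_{t+j}\le u_t(\mathbf y_{t+j}\mid\hat{\mathbf X}_t\cup\dots\cup\hat{\mathbf X}_{t+j-1})\le u_t(\mathbf y_{t+j}\mid\hat{\mathbf X}_t\cup\mathbf y_{t+1:t+j-1}).$$

Lemma A.1 and rearrangement give $V_t\ge\sum_{j\le r}w_jc_{t+j}+\sum_{j>r}w_ju_{t,(j)}$. Hence

$$\epsilon_t\ge\sum_{j\le r}w_j(c_{t+j}-u_{t,(1)})=\sum_{j\le r}w_j(g_t+c_{t+j}-c_t).$$

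Moreover, $\sum_{t=1}^T(c_{t+j}-c_t)=\sum_{i=1}^j(c_{T+i}-c_i)\ge-r\rho$. It follows that $E_T\ge W(r)(\sum_tg_t-r\rho)$. Using $W(r)\ge q/A_r$ proves (13). □

### A.2 Proof of Theorem 4.1

On $\mathcal E$, the definitions in (5) give

$$f\le\bar f_t\le f+2\omega_t(\cdot\mid\emptyset).\tag{15}$$

Write $\omega_{t,i}=\omega_t(\hat{\mathbf x}_{t,i}\mid\emptyset)$ and $\hat\omega_{t,i}=\omega_t(\hat{\mathbf x}_{t,i}\mid\hat{\mathbf x}_{t,1:i-1})$. Define

$$D_t=\sum_i\big[u_t(\hat{\mathbf x}_{t,i}\mid\emptyset)-u_{t,i}\big]=2\eta\sum_i(\omega_{t,i}-\hat\omega_{t,i}).$$

*Step 1 (regret decomposition).* The scores satisfy (S1), which is all that Lemma A.1 uses. Also $u_t(\mathbf x^\star\mid S)\ge f^\star$. Appending $q$ copies of $\mathbf x^\star$ therefore gives $V_t\ge\sum_iw_i\max\{u_{t,(i)},f^\star\}$. Since $w_i\ge1/(1+\eta)$,

$$\sum_i(f^\star-u_{t,i})_+\le(1+\eta)\epsilon_t.$$

By (15),

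$$\Delta(\hat{\mathbf x}_{t,i})\le f^\star-u_{t,i}+2(1+\eta)\hat\omega_{t,i}+2(\omega_{t,i}-\hat\omega_{t,i}).$$

Summing and using (4) yields

$$R_N\le(1+\eta)\Big(\sqrt{C_1N\theta_T\gamma_N}+E_T\Big)+\frac1\eta\sum_tD_t.\tag{16}$$

*Step 2 (the information-gain bound).* Iterating (3) gives $\hat\sigma_{t,i}\ge e^{-I_t}\sigma_t(\hat{\mathbf x}_{t,i})$. Hence $\hat\omega_{t,i}\ge e^{-I_t}\omega_{t,i}$, so $\omega_{t,i}-\hat\omega_{t,i}\le BI_t$. By (4), the last term of (16) is at most $2qB\gamma_N$.

*Step 3 (verification of (S1)–(S3)).* We have $\bar f_{t+1}\le\bar f_t$. We also have $\omega_t(\mathbf x\mid\hat{\mathbf X}_t\cup S)\ge(\theta_t/\theta_{t+1})^{1/2}\omega_{t+1}(\mathbf x\mid S)$, and so

$$\omega_{t+1}(\mathbf x\mid S)-\omega_t(\mathbf x\mid\hat{\mathbf X}_t\cup S)\le B\big(1-\sqrt{\theta_t/\theta_{t+1}}\big)\le\frac B2\log\frac{\theta_{t+1}}{\theta_t}.$$

The shifted scores $u_t-\eta B\log(\theta_t/\theta_1)$ therefore satisfy (S1) and (S2). By (15), they satisfy (S3) with $\underline u=f^\star-\eta B\log(\theta_T/\theta_1)$ and $\rho=4\bar B$. The shift changes none of $\epsilon_t$, $s_t$, $g_t$, or $D_t$, so Lemma A.3 applies.

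*Step 4 (the kernel-independent bound).* By definition, $D_t\le qg_t+s_t$. For $2\le r\le q$, (11) and (13) give

$$\sum_tD_t\le4A_r(rq\rho+E_T).$$

For a second bound, use $D_1\le2\eta qB\le q\rho$, inequality (12), and (13) with $r=1$. Since $A_1\le rA_r$ and $A_r\ge2$,

$$\sum_tD_t\le2q\rho+A_1E_T+3A_r(q\rho+rE_T)\le4A_r(q\rho+rE_T).$$

Put $z=E_T/(q\bar B)$. As $1/(\eta p)\le2/\eta^2$, the two bounds give

$$\frac1\eta\sum_tD_t\le\frac{8q\bar B}{\eta^2}\,\frac{H_q}{H_r}\min\{4r+z,\ 4+rz\}.\tag{17}$$

*Step 5 (choice of $r$).* If $z=0$, take $r=q$. Otherwise let $y=\max\{z,1/z\}$ and $r=\min\{q,\lfloor y\rfloor+1\}$. Then $2\le r\le2y$, so the minimum in (17) is at most $9(1+z)$.

If $r=q$, then $H_q/H_r=1$. If $r<q$, then $H_r\ge\frac12+\log r\ge\frac12(1+\log y)$ and $H_q-H_r\le\log q$. In both cases,

$$\frac{H_q}{H_r}\le2\Big(1+\frac{\log q}{1+|\log z|}\Big).$$

Thus (17) is at most $144\eta^{-2}q\bar B\,\Phi_q(z)$. Together with (16) and Step 2, this proves the theorem. □

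### A.3 Proofs for Section 5

**Lemma A.4** (Confidence for independent arms). *Suppose at most $N$ arms have $\tau>0$, that $|f|\le B\tau/2$, and that $B^2\ge8\log(2N^2/\delta)$. Then Assumption 1 holds with $\theta_t\equiv B^2$ under every sampling rule.*

*Proof.* The claim is immediate at arms that are unobserved or have $\tau=0$. Generate a noise sequence for each arm in advance. After $n\ge1$ observations with noise sum $Z_n$, the posterior at an arm with $\tau>0$ satisfies

$$\sigma^2=(\tau^{-2}+n\sigma_n^{-2})^{-1},\qquad|\mu-f|=\sigma^2\Big|\frac{Z_n}{\sigma_n^2}-\frac f{\tau^2}\Big|\le\sigma\Big(\frac{|Z_n|}{\sigma_n\sqrt n}+\frac B2\Big).$$

The normalized noise sum exceeds $B/2$ with probability at most $2e^{-B^2/8}$. A union bound over at most $N^2$ pairs of an arm and a count finishes the proof. □

#### A.3.1 Proof of Theorem 5.1

*Step 1 (the model).* Fix integers $T,L\ge1$. Each arm has a level $j\in\{0,\dots,L\}$, prior standard deviation $\tau=1-j/L$, and a release time.

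- Level $0$ contains only $\mathbf x^\star$, with release time $T+1$.
- For $1\le j<L$ and $1\le t\le T$, cohort $(t,j)$ contains $n_{t,j}=\binom{T-t+j-1}{j-1}$ arms of level $j$ with release time $t$.
- Level $L$ contains $N$ arms with release time $1$.

Pascal's identity gives

$$n_{t,1}=1,\qquad n_{t,j+1}=\sum_{s=t}^Tn_{s,j}.\tag{18}$$

The number of arms with $\tau>0$ is

$$K=\sum_{j=0}^{L-1}\binom{T+j-1}j=\binom{T+L-1}{L-1}.$$

Let $f(\mathbf x^\star)=B/2$ and $f=0$ elsewhere. In round $t$, the solver maximizes $\alpha_t$ exactly over batches of arms with release time at most $t$. It never selects $\mathbf x^\star$, so $R_N=NB/2$.

*Step 2 (the value gap).* Let $\mathbf X\in\Omega^q$ be any batch in round $t$. Define $\psi$ on its distinct rows as follows. Fix the rows of level $L$ and the rows released before time $t$. Every other row is unevaluated, and we move it to the next level.

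A row of level $j\le L-2$ goes to cohort $(t,j+1)$. That cohort is unevaluated, and by (18) it is large enough for an injection. A row of level $L-1$ goes to an unevaluated level-$L$ arm outside $\mathbf X$. Enough such arms exist because at least $q$ level-$L$ arms are unevaluated and $\mathbf X$ has only $q$ rows.

No moved row lands on a fixed row, so $\psi$ is injective. The batch $\psi\mathbf X$ is available to the solver, and each $\tau$ changes by at most $1/L$. By stability, the solver's gap is at most $qb/L$. This is at most $zqb/T$ whenever $T/L\le z$.

*Step 3 (parameters).* For $z>0$, let

$$y=\max\{z,1/z\},\qquad\xi=\frac{\log q}{2\log(3ey)}\ge\frac{\log q}{5(1+|\log z|)}.$$

Then $(3ey)^\xi=\sqrt q$ and $\Phi_q(z)\le5(1+z)(1+\xi)$. We use the bound $\binom nj\le(en/j)^j$ in the first two of three cases.

If $z\ge1$, take $L=1+\lfloor\xi\rfloor$ and $T=\lfloor z\rfloor L$. Then $T/L\le z$ and $K\le(3ez)^{L-1}\le\sqrt q$. Also,

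$$T\ge\frac{1+z}4\cdot\frac{1+\xi}2\ge\frac{\Phi_q(z)}{40}.$$

If $0<z<1$ and $\xi\ge1$, take $T=\lfloor\xi\rfloor$ and $L=\lceil1/z\rceil T$. Then $T/L\le z$ and $K\le\binom{T+L}T\le(3e/z)^T\le\sqrt q$. Also $T\ge(1+\xi)/3\ge\Phi_q(z)/30$.

In the remaining case, which includes $z=0$, we have $\Phi_q(z)\le20$. Use instead $T=1$, two arms with $\tau=1$, and an exact solver. Put $f=B/2$ on an arm receiving at most half of the batch, and $f=0$ on the other. Then $R_N\ge NB/4$ and $K=2\le\sqrt q$.

*Step 4 (information gain and confidence).* Every kernel matrix of $N$ points has rank at most $K$ and trace at most $N$. Jensen's inequality gives

$$\gamma_N\le\frac K2\log\Big(1+\frac N{K\sigma_n^2}\Big).$$

The right side increases with $K$, and $K\le\sqrt q\le N/\sqrt q$. This proves the stated bound on $\gamma_N$. Lemma A.4 gives Assumption 1. □

#### A.3.2 Proof of Theorem 5.2

*Step 1 (an exchange inequality).* Fix $\mathbf x\in\Omega$. Delete the $m$ rows of $\hat{\mathbf X}_t$ with the smallest summands in (1), and append $m$ copies of $\mathbf x$. The deleted summands total at most $m\,\mathcal U_t(\hat{\mathbf X}_t)/q$, and the retained summands do not decrease.

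By (3) and $\sigma_{t+1}\le1$, the appended copy with $j$ appended predecessors has standard deviation at least $\sigma_{t+1}(\mathbf x)(1+j\sigma_n^{-2})^{-1/2}$. Approximate optimality therefore gives, on $\mathcal E$,

$$\mu_t(\mathbf x)+3|\mu_{t+1}(\mathbf x)-f(\mathbf x)|\le\mu_t(\mathbf x)+\beta_t^{1/2}\chi_m\sigma_{t+1}(\mathbf x)\le\frac{\mathcal U_t(\hat{\mathbf X}_t)}q+\frac{\epsilon_t}m.\tag{19}$$

*Step 2 (telescoping).* Let $h_t=\sup_\Omega(|\mu_t-f|-\Delta/2)$. This quantity is finite and nonnegative, and $h_1\le B$. Its definition gives

$$f^\star-\tfrac32\Delta-h_t\le\mu_t\le f^\star-\tfrac12\Delta+h_t.$$

Use the lower bound on the left of (19) and take the supremum over $\mathbf x$. Use the upper bound in each summand on the right. Rearranging yields

$$\sum_i\Delta(\hat{\mathbf x}_{t,i})\le4qh_t-6qh_{t+1}+2\beta_t^{1/2}\sum_i\hat\sigma_{t,i}+\frac{2q}m\epsilon_t.$$

Summing over $t$ and applying (4) proves the regret bound.

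*Step 3 (choice of $m$).* We have $\chi_1=1$ and $\chi_m\ge\max\{1/m,\,(1+(m-1)\sigma_n^{-2})^{-1/2}\}$. For $\iota\ge18$, it follows that $\iota\chi_m^2\ge9$ whenever $m\le\lfloor\sqrt\iota/3\rfloor$ or $m\le1+\lfloor\sigma_n^2\iota/18\rfloor$. The larger of these two integers is at least

$$\max\{\sqrt\iota/6,\ \sigma_n^2\iota/18\}\ge(\sqrt\iota+\sigma_n^2\iota)/24.$$

Taking its minimum with $q$ gives the stated coefficient. □

#### A.3.3 Proof of Proposition 5.3

Take two independent arms with $\tau=1$, $f(1)=B/4$, and $f(2)=B/2$. Lemma A.4 applies. The solver always returns $q$ copies of arm 1, so $R_N=NB/4$.

Arm 2 keeps posterior mean zero and variance one. A batch with $j\ge1$ copies of arm 2 therefore exceeds the solver's acquisition value by at most

$$\sqrt\iota\,B\,j\chi_j-j\mu_t(1).$$

Let $t_0=\lceil64\sigma_n^2/q\rceil$. For $t>t_0$ we have $\sigma_t(1)\le1/8$, so $\mu_t(1)\ge B/8$ on $\mathcal E$. Since $j\chi_j\le1+2\sigma_n\sqrt j$, the gap is at most

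$$B\sup_{j\ge0}\big(\sqrt\iota+2\sigma_n\sqrt{\iota j}-j/8\big)\le B(\sqrt\iota+8\sigma_n^2\iota).$$

For $t\le t_0$, the bounds $\mu_t(1)\ge-B$ and $\chi_j\le1$ show that the gap is at most $qB(1+\sqrt\iota)$. Summing the gaps proves the proposition. □

### A.4 Proof of Theorem 6.1

*Step 1 (confidence in each epoch).* We use Theorem 1 of Vakili et al. (2021). In our setting, it states that for a fixed $\mathbf x$ and a design independent of its noise,

$$\Pr\big(|\mu(\mathbf x)-f(\mathbf x)|>(B+\zeta)\sigma(\mathbf x)\big)\le2e^{-\zeta^2/2}.$$

Each epoch's design is independent of that epoch's noise. By a union bound, with probability at least $1-\delta$, this band holds on $\mathcal C$ in every epoch and all $N$ noise variables have magnitude at most $\sigma_n\zeta$. Work on this event.

Let $P$ be the evaluation operator of an epoch's design, and let $\boldsymbol\varepsilon$ be its noise vector. Then $\|P\|^2\le N$, and

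$$\sigma^\ell(\mathbf x)=\|(I+\sigma_n^{-2}P^*P)^{-1/2}k(\mathbf x,\cdot)\|_k,\qquad\mu^\ell-f=(P^*P+\sigma_n^2I)^{-1}(P^*\boldsymbol\varepsilon-\sigma_n^2f).$$

The first formula shows that $\sigma^\ell\ge\sigma_{\min}$ and that $\sigma^\ell$ is 1-Lipschitz in the kernel metric. The second gives

$$\|\mu^\ell-f\|_k\le B+\frac{\|\boldsymbol\varepsilon\|_2}{2\sigma_n}\le\sqrt N(B+\zeta).$$

Passing from any $\mathbf x$ to its nearest net point, we obtain

$$|\mu^\ell(\mathbf x)-f(\mathbf x)|\le(B+\zeta)\big(\sigma^\ell(\mathbf x)+2\sigma_{\min}\big)\le\theta^{1/2}\sigma^\ell(\mathbf x).$$

Put $\omega^\ell=\min\{B,\theta^{1/2}\sigma^\ell\}$. Since $|f|\le B$, we have $f\le\bar f^1$ and $f\le\bar f^{\ell+1}\le f+2\omega^\ell$ for all $\ell\le M$.

*Step 2 (uncertainty at the end of an epoch).* Let $N_\ell$, $R^\ell$, and $E^\ell$ be the number of evaluations, the regret, and the total solver error in epoch $\ell$. Within the epoch, the scores (8) satisfy (S1)–(S3) with $\underline u=f^\star$ and $\rho=6B$. Inequality (11) with $r=2$ gives

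$$\sum_{t\text{ in epoch }\ell}s_t\le4H_q(6qB+E^\ell).$$

Append any $\mathbf x$ to $\hat{\mathbf X}_t$. Lemma A.1 gives $V_t\ge w_1u_t(\mathbf x\mid\hat{\mathbf X}_t)+\sum_{j>1}w_ju_{t,(j)}$. Hence

$$f(\mathbf x)+4\omega^\ell(\mathbf x)\le u_t(\mathbf x\mid\hat{\mathbf X}_t)\le u_{t,(1)}+\epsilon_t/w_1.$$

Multiply by $q$ and sum over the epoch. Using $qu_{t,(1)}=\sum_iu_{t,i}+s_t$ and $q/w_1\le2H_q$, we get

$$N_\ell\big(f(\mathbf x)+4\omega^\ell(\mathbf x)\big)\le\sum_{t,i}u_{t,i}+6H_q(4qB+E^\ell).\tag{20}$$

*Step 3 (summation over epochs).* Let $h_\ell=\sup_\Omega(\bar f^\ell-f-\Delta/2)\in[0,2B]$. By Step 1, $2h_{\ell+1}\le\sup_\Omega(4\omega^\ell-\Delta)$. Also $\bar f^\ell\le f^\star-\Delta/2+h_\ell$, so (4), applied within the epoch, gives

$$\sum_{t,i}u_{t,i}\le N_\ell(f^\star+h_\ell)-\tfrac12R^\ell+2\sqrt{C_1N_\ell\theta\gamma_N}.$$

Substitute this into (20) and take the supremum over $\mathbf x$:

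$$R^\ell\le2N_\ell h_\ell-4N_\ell h_{\ell+1}+4\sqrt{C_1N_\ell\theta\gamma_N}+12H_q(4qB+E^\ell).$$

Since $N_{\ell+1}\le2N_\ell$ for $\ell<M$, the first two terms sum to at most $2N_1h_1\le4qB$. Finally, $\sum_\ell\sqrt{N_\ell}\le\sqrt N/(1-2^{-1/2})\le3.5\sqrt N$. Adding the $M$ inequalities proves the theorem. □
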